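\documentclass[DIV=12]{scrartcl}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{range}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{The hump and the conditioning of solutions\\
to time-varying Lyapunov equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how well conditioned a solution to a
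time-varying Lyapunov equation can be made when only a bound on the transient
growth is known. Suppose that all forward transition matrices of an
$n$-dimensional linear system have 2-norm at most $M>1$, and let
$\alpha=\frac2\pi\arccos\frac1M$. We show that, for a suitable positive
semidefinite right-hand side, the Lyapunov equation has a solution whose
eigenvalues lie between $1$ and $c\,n^{2\alpha}(\log 2n)^c$ at all times, where
$c$ depends only on $M$. The exponent $2\alpha$ is optimal for every $M>1$. The
result holds in continuous and in discrete time, and it requires neither decay
nor slowly varying coefficients. It follows from a theorem on the approximation
of almost decreasing families of positive definite matrices by decreasing ones.
We also obtain contraction metrics with the same conditioning for
diffeomorphisms whose iterates have overshoot at most $M$.
\end{abstract}

\section{The Lyapunov equation and the hump}

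Consider the differential Lyapunov equation
\begin{equation}\label{lyap:eq}
  \dot X(t)+A(t)^TX(t)+X(t)A(t)=-C(t),\qquad t\ge0,
\end{equation}
where $A\colon[0,\infty)\to\R^{n\times n}$ is continuous and $X(t)$ and $C(t)$
are symmetric. Let $\Phi(t,s)$ be the transition matrix of $\dot x=A(t)x$, and
let $\preceq$ denote the Loewner order. If $C(t)\succeq0$, then $x^TXx$ does not
increase along trajectories. A solution that is uniformly well conditioned, in
the sense that $I\preceq X(t)\preceq\kappa I$ for all $t$, therefore shows that
\begin{equation}\label{hump:eq}
  \norm{\Phi(t,s)}_2\le M,\qquad 0\le s\le t,
\end{equation}
with $M=\sqrt\kappa$. For constant $A$, the smallest $M$ in~\eqref{hump:eq} is
the height of the \emph{hump} of the matrix exponential.

Does a low hump guarantee, in turn, a well-conditioned solution?
Higham~\cite[Ch.~16]{high02} asks for conditions under which Sylvester and
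Lyapunov equations have well-conditioned solutions. Fasi and
Hashemi~\cite[Sec.~7]{faha26} give such a condition for constant, strictly
dissipative $A$, for which $M=1$. They also point to the hump as a quantity
relevant to the general problem, and they collect lower bounds on $\kappa_2(X)$
in terms of it. We are interested in upper bounds. These require some freedom in
the right-hand side: for $A=\diag(-1,-\delta)$ and $C=I$, the constant solution
has condition number $1/\delta$ for small $\delta>0$, although $M=1$. We
therefore ask what can be achieved with the best choice of $C\succeq0$.

Our answer is stated in terms of the function
\[
  \alpha(\mu)=\frac2\pi\arccos\frac1\mu\in(0,1),\qquad \mu>1 .
\]

\begin{theorem}\label{main:thm}
Let $M>1$ and $\alpha=\alpha(M)$. There is a constant $c$, depending only on
$M$, such that the following statements hold for all $n\ge2$ with
$\kappa_n=c\,n^{2\alpha}(\log2n)^c$.
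\begin{enumerate}[label=(\roman*)]
\item If $A$ is continuous and satisfies~\eqref{hump:eq}, then for some
continuous $C(t)\succeq0$ equation~\eqref{lyap:eq} has a solution with
$I\preceq X(t)\preceq\kappa_nI$ for all $t\ge0$.
\item If $A_0,A_1,\ldots\in\R^{n\times n}$ satisfy
$\norm{A_k\cdots A_{j+1}A_j}_2\le M$ for all $j\le k$, then there are symmetric
matrices $X_k$ such that
\[
  A_k^TX_{k+1}A_k\preceq X_k,\qquad I\preceq X_k\preceq\kappa_nI,\qquad k\ge0 .
\]
If $(A_k)$ is periodic, then $(X_k)$ can be chosen with the same period.
\item Both (i) and (ii) become false if $\kappa_n$ is replaced by
$n^{2\alpha}/c$.
\end{enumerate}
\end{theorem}

For example, the worst case is $n$ for $M=\sqrt2$ and $n^{4/3}$ for $M=2$, up to
logarithmic factors. We do not know whether these factors can be removed. The
examples that prove (iii) have constant coefficients, so arbitrary variation in
time does not change the worst-case exponent.

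The upper bounds come from a statement about the Loewner order alone.

\begin{definition}
Let $\T$ be a totally ordered set. A family $(G_t)_{t\in\T}$ of Hermitian
positive definite matrices is \emph{$M$-decreasing} if $G_t\preceq M^2G_s$
whenever $s\le t$. It is \emph{decreasing} if this holds with $M=1$.
\end{definition}

\begin{theorem}\label{loewner:thm}
Let $M>1$ and $n\ge2$. For every $M$-decreasing family $(G_t)$ of $n\times n$
matrices there is a decreasing family $(X_t)$ such that
\[
  G_t\preceq X_t\preceq c\,n^{2\alpha(M)}(\log2n)^c\,G_t,\qquad t\in\T,
\]
where $c$ depends only on $M$.
\end{theorem}

For scalars one can take $X_t=\sup_{u\ge t}G_u$. The difficulty for matrices is
that suprema need not exist in the Loewner order, and that the bound must not
depend on the size of $\T$.

Earlier work has mostly dealt with constant coefficients. Kreiss~\cite{krei59}
shows that a bound depending only on $n$ and $M$ exists in that case. The
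examples of Foguel~\cite{fogu64} and of McCarthy and Schwartz~\cite{mcsc65} show
that the dependence on $n$ is unavoidable. Kalton and Le Merdy~\cite{kale02} use
multipliers on weighted $L^2$ spaces to construct operators whose power bound
cannot be brought close to $1$ by a similarity, and the secant relation between
the power bound and the exponent of the weight appears in their work. Spijker,
Tracogna, and Welfert~\cite{stw03} and Nikolski~\cite{niko14} use weighted
trigonometric bases to obtain polynomial growth in the Kreiss matrix theorem.
Our lower bound is an adaptation of these constructions.

As for upper bounds, Nikolski~\cite{niko14} shows that the unconditional
constant of a basis with fixed basis constant grows sublinearly in $n$.
Bourgain~\cite{bour86} obtains a similarity to a contraction with condition
number $O(\log n)$ under the stronger hypothesis of polynomial boundedness. The
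closest result is that of Li and Zhou~\cite{lizh27}. For constant stable
matrices whose minimal polynomial has degree $d\ge2$, they show that the
supremum of the ratio of the optimal $\sqrt\kappa$ to the height of the hump is
$2d-2$. This gives $\kappa\le(2n-2)^2M^2$, which is quadratic in $n$ for fixed
$M$.

For time-varying systems, the classical converse Lyapunov
theorem~\cite[Ch.~4]{khal02} assumes that $\norm{\Phi(t,s)}_2\le
Me^{-\omega(t-s)}$ with $\omega>0$, and it gives $\kappa\le
M^2\sup_t\norm{A(t)}_2/\omega$. This deteriorates as the system becomes stiff,
and it says nothing when $\omega=0$. Eigenvalues and functional calculus, the
usual means of separating time scales, are not available in this setting. We
replace them by a tree of time intervals of depth $n$. The tree yields, at each
time, an approximate decomposition of $\C^n$ according to how long vectors
survive, and we then bound the conditioning of this decomposition.

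The paper proceeds as follows. Section~\ref{prelim:sec} contains two general
tools, and Section~\ref{example:sec} gives the example that attains the
exponent. Section~\ref{tree:sec} constructs the tree and derives a first a
priori bound. Section~\ref{sharp:sec} obtains the optimal exponent and proves
Theorem~\ref{loewner:thm}. Section~\ref{conseq:sec} deduces
Theorem~\ref{main:thm} and treats nonlinear systems.

\section{Preliminaries}\label{prelim:sec}

Throughout, $M>1$ is fixed, $\alpha=\alpha(M)$, and $c$ denotes a positive
constant that depends only on $M$ and may change from line to line. Unless
stated otherwise, $\T$ is finite and $(G_t)$ is $M$-decreasing.

We write $V_t$ for $\C^n$ with the norm $\norm{x}_t=(x^*G_tx)^{1/2}$, and
$\norm{Z}_{s\to t}$ for the norm of a matrix $Z$ as a map from $V_s$ to $V_t$.
We use without comment the inequalities
\[
  \norm{x}_{t'}\le M\norm{x}_t,\qquad
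  \norm{Z}_{s'\to t'}\le M^2\norm{Z}_{s\to t},\qquad s'\le s,\quad t\le t'.
\]
The \emph{dual family} is $(G_t^{-1})$ with the order of $\T$ reversed. It is
also $M$-decreasing, and the norm of $Z^*$ from time $t$ to time $s$ in the dual
family equals $\norm{Z}_{s\to t}$.

\begin{definition}
A \emph{kernel} is a family of $n\times n$ matrices $K(t,s)$, $s\le t$. We set
\[
  \gamma(K)=\inf\ \max_t\norm{U(t)}\,\max_s\norm{R(s)},
\]
where the infimum is over all Hilbert spaces $\mathcal H$ and linear maps
$R(s)\colon V_s\to\mathcal H$ and $U(t)\colon\mathcal H\to V_t$ such that
$K(t,s)=U(t)R(s)$ for $s\le t$.
\end{definition}

We regard a scalar function of $(t,s)$ as a kernel by multiplying it by $I$. The
\emph{mask} of a partition of $\T$ into intervals is the function $\chi(t,s)$
that equals $1$ if $s$ and $t$ lie in the same interval and $0$ otherwise. The
next lemma uses standard arguments from the theory of Schur
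multipliers~\cite{pisi01}. Part (v) is the counterpart of Peller's logarithmic
bound~\cite{pell82}.

\begin{lemma}\label{gamma:lem}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\gamma(I)^2$ is the least $\kappa$ for which there is a decreasing family
with $G_t\preceq X_t\preceq\kappa G_t$.
\item $\gamma$ satisfies the triangle inequality. If the block rows
$[L_1(t)\ \cdots\ L_r(t)]\colon V_t^r\to V_t$ have norm at most $\rho$ and the
block columns $(N_k(s))_{k=1}^r\colon V_s\to V_s^r$ have norm at most $\rho'$,
then
\[
  \gamma\Bigl(\sum_kL_k(t)K_k(t,s)N_k(s)\Bigr)\le\rho\rho'\max_k\gamma(K_k).
\]
\item If $\chi$ is the mask of a partition into intervals $J$, then
$\gamma(\chi K)=\max_J\gamma(K|_J)\le\gamma(K)$.
\item If $E$ is the set of left endpoints of these intervals, then
$\gamma(1-\chi)\le2M^2\gamma(I|_E)$.
\item If $\T$ has $N$ elements, then $\gamma(I)\le1+M^2\lceil\log_2N\rceil$.
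\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given a factorization of $I$ with $\max_t\norm{U(t)}=1$, define
\[
  x^*X_sx=\min\{\norm{h}^2:U(t)h=x\text{ for all }t\ge s\}.
\]
This is the squared norm of a quotient of a subspace of $\mathcal H$, so it is a
Hermitian form. It decreases with $s$ and lies between $\norm{x}_s^2$ and
$\norm{R(s)x}^2$. Conversely, let $\T=\{1,\ldots,N\}$, let $(X_t)$ be as in the
statement, and put $X_{N+1}=0$. Let $R(s)x\in(\C^n)^N$ have components
$(X_u-X_{u+1})^{1/2}x$ for $u\ge s$ and $0$ for $u<s$, and set
$U(t)=X_t^{-1}R(t)^*$. Then $R(t)^*R(s)=X_t$ for $s\le t$, so $U(t)R(s)=I$,
$\norm{U(t)}\le1$, and $\norm{R(s)}\le\sqrt\kappa$. The least $\kappa$ exists by
compactness.

(ii), (iii) Take direct sums of suitably scaled factorizations.

(iv) Let $U,R$ factor $I$ on $E$. Let $t^-$ be the left endpoint of the interval
that contains $t$, and let $s^+$ be the left endpoint of the interval after the
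one that contains $s$, with $R(s^+)=0$ if there is none. Then
$1-\chi=(1-\chi)U(t^-)R(s^+)$. Now use $t^-\le t$, $s\le s^+$, and (iii).

(v) Cut $\T$ in half, and let $u$ be the first point of the second half. The
part of the kernel with $s<u\le t$ factors through $V_u$ with cost $M^2$. The
remainder is block diagonal, and we conclude by (iii) and induction.
\end{proof}

The second tool converts bounds on partial sums into bounds on singular values.
Its proof combines a matrix version of the Helson--Szeg\H{o}
argument~\cite{hesz60} with a resolvent estimate in the style of Matsaev's
theorems~\cite{gokr70}. We need Arveson's distance formula~\cite{arve75}: if
$\Pi_k$ is the coordinate projection onto the first $k$ blocks, then the 2-norm
distance from a square block matrix $Q$ to the block upper triangular matrices
is $\max_k\norm{(I-\Pi_k)Q\Pi_k}_2$.

\begin{lemma}\label{hs:lem}
Let $\mu>1$, $0<\delta\le1$, and $\rho>0$. Suppose that the matrix
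$Z=[Z_1\ \cdots\ Z_L]$, with $r$ columns in total, satisfies
\[
  \norm[\Big]{\sum_{j\le k}Z_j\xi_j}_2\le\mu\norm{Z\xi}_2+\delta\rho\norm{\xi}_2
\]
for all $k$ and all $\xi=(\xi_j)$. Put $\alpha'=\alpha(\mu+\delta)$ and
$z_j=\norm{Z_j}_2^2+\rho^2$. Then, for a constant $c_\mu$ depending only on
$\mu$,
\begin{align}
  \sigma_m(Z)^2&\le c_\mu\,(r/m)^{\alpha'}\max_jz_j,\qquad 1\le m\le r,
  \label{hs-sv:eq}\\
  \norm{Z}_2^2&\le c_\mu\Bigl(\sum_{j=1}^Lz_j^{1/\alpha'}\Bigr)^{\alpha'}.
  \label{hs-norm:eq}
\end{align}
\end{lemma}

\begin{proof}
Let $\Gamma=Z^*Z+\rho^2I$, $\norm{\xi}_\Gamma^2=\xi^*\Gamma\xi$, and
$\phi=\pi\alpha'/2$, so that $\sec\phi=\mu+\delta$. We have
\[
  \norm{\Pi_k\xi}_\Gamma^2
  \le(\mu\norm{Z\xi}_2+\delta\rho\norm{\xi}_2)^2+\rho^2\norm{\xi}_2^2
  \le(\mu+\delta)^2\norm{\xi}_\Gamma^2 .
\]
Hence the range and the kernel of $\Pi_k$ make an angle of at least $\pi/2-\phi$
in the $\Gamma$ inner product. Write $\Gamma=R_1^*R_1=R_2^*R_2$, with $R_1$
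upper and $R_2$ lower triangular, and let $Q=R_2^{-*}\Gamma R_1^{-1}$. Since
$R_1^{-1}$ preserves the range of $\Pi_k$ and $R_2^{-1}$ preserves its kernel,
$\norm{(I-\Pi_k)Q\Pi_k}_2\le\sin\phi$. By Arveson's formula,
$\norm{Q-Q'}_2\le\sin\phi$ for some block upper triangular $Q'$. The matrix
$F=R_2^*Q'R_1$ is block upper triangular, and
\[
  \abs{\eta^*(F-\Gamma)\xi}\le\sin\phi\,\norm{\eta}_\Gamma\norm{\xi}_\Gamma
  \quad\text{for all }\xi,\eta .
\]
Consequently, $F$ is nonsingular, the numerical ranges of $F$ and $F^{-1}$ lie
in the sector $\Sigma=\{\abs{\arg z}\le\phi\}$, the diagonal blocks satisfy
$\norm{F_{jj}}_2\le2z_j$, and $\sigma_m(F)\ge(1-\sin\phi)\sigma_m(Z)^2$.

Let $\lambda_1,\ldots,\lambda_r$ be the eigenvalues of $F$. Suppose that $h>0$
is such that the numbers $y_i=(h\abs{\lambda_i})^{1/\alpha'}$ satisfy
$y_i\le1/2$ and $\sum_iy_i\le m/2$. We claim that
\begin{equation}\label{hs-claim:eq}
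  \sigma_m(F)\le\frac{3}{h\sin\phi}.
\end{equation}
Let $\Omega$ be the interior of $\Sigma-h$. The function
$w(z)=(1+z/h)^{1/\alpha'}$ maps $\Omega$ onto the right half-plane, $w(0)=1$,
and $w_i=w(1/\lambda_i)$ satisfies $\abs{w_i}\ge1/y_i$. The product
$g(z)=\prod_i(w(z)-w_i)/(w(z)+\overline{w_i})$ has modulus one on
$\partial\Omega$, and
\[
  \abs{g(0)}\ge\prod_i\frac{1-y_i}{1+y_i}\ge\prod_i9^{-y_i}\ge3^{-m}.
\]
Let $W(z)$ be the $m$th exterior power of $(F^{-1}-zI)^{-1}$. By Jacobi's
identity for the minors of an inverse, $\det(F^{-1}-zI)W(z)$ is a polynomial.
Thus $gW$ is analytic in $\Omega$, and it tends to zero at infinity. The
distance from $\partial\Omega$ to $\Sigma$ is $h\sin\phi$, so
$\norm{W(z)}_2\le(h\sin\phi)^{-m}$ on $\partial\Omega$. The maximum principle
gives $\sigma_1(F)\cdots\sigma_m(F)=\norm{W(0)}_2\le3^m(h\sin\phi)^{-m}$, which
implies~\eqref{hs-claim:eq}.

For~\eqref{hs-sv:eq}, take $h^{-1}=2(2r/m)^{\alpha'}\max_jz_j$.
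For~\eqref{hs-norm:eq}, replace each $Z_j$ by the column $Z_ju_j$, where $u_j$
is a unit vector parallel to the $j$th block of a leading right singular vector
of $Z$. This preserves the hypothesis and $\norm{Z}_2$, and it does not increase
$z_j$. Now take $m=1$ and $h^{-1}=2(2\sum_jz_j^{1/\alpha'})^{\alpha'}$.
\end{proof}

\section{An example that attains the exponent}\label{example:sec}

The following construction is a finite section of the one in~\cite{kale02}, with
a weight of the type used in~\cite{niko14,stw03}.

\begin{proposition}\label{lower:prop}
For every $n$ there is a Hurwitz stable $A\in\R^{n\times n}$ such that
$\norm{e^{tA}}_2\le M$ for all $t\ge0$, and every positive definite $X$ with
$A^TX+XA\preceq0$ has $\kappa_2(X)\ge n^{2\alpha}/c$.
\end{proposition}

\begin{proof}
Let $w(\vartheta)=\abs{\cot(\vartheta/2)}^\alpha$ and $\phi=\pi\alpha/2$. Let
$\Gamma$ be the Gram matrix of $1,z,\ldots,z^{n-1}$ in $L^2(w\,d\vartheta)$,
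where $z=e^{i\vartheta}$. It is real because $w$ is even. The function
$h(z)=((1+z)/(1-z))^\alpha$ belongs to the Hardy space $H^1$ and has boundary
values $we^{\pm i\phi}$, so $\abs{w-h\cos\phi}=w\sin\phi$. If the polynomial $f$
contains only powers $z^j$ with $j\ge k$, and $g$ only powers with $j<k$, then
$\int f\bar gh\,d\vartheta=0$. Therefore
$\abs{\langle f,g\rangle_w}\le\sin\phi\,\norm{f}_w\norm{g}_w$, and the projection
$f+g\mapsto f$ has norm at most $\sec\phi=M$.

Let $D=\diag(100^{-j})_{j=0}^{n-1}$ and $A=-\Gamma^{1/2}D\Gamma^{-1/2}$. The
diagonal of $e^{-tD}$ is nondecreasing and lies in $(0,1]$. Hence $e^{-tD}$ is a
convex combination of these projections and zero, and $\norm{e^{tA}}_2\le M$.

Scale $X$ so that $I\preceq X\preceq\kappa I$, and let
$Y=\Gamma^{1/2}X\Gamma^{1/2}$. Then $DY+YD\succeq0$, and the $2\times2$
principal minors give
$\abs{Y_{jk}}\le2\cdot10^{-\abs{j-k}}(Y_{jj}Y_{kk})^{1/2}$. By Gershgorin's
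theorem, $\frac59\diag(Y)\preceq Y\preceq\frac{13}9\diag(Y)$. For
$u=(1,1,1,\ldots)^T$ and $v=(1,-1,1,\ldots)^T$ we obtain
\[
  u^T\Gamma u\le u^TYu\le\tfrac{13}5\,v^TYv\le\tfrac{13}5\,\kappa\,v^T\Gamma v .
\]
The function $d(\vartheta)=\abs{\sum_{j<n}e^{ij\vartheta}}$ is at least $n/2$
for $\abs\vartheta\le1/n$, and at most $\min\{n,\pi/\abs\vartheta\}$ on
$[-\pi,\pi]$. Since $\alpha<1$, it follows that
$u^T\Gamma u=\int d^2w\ge n^{1+\alpha}/c$ and
$v^T\Gamma v=\int d^2w^{-1}\le c\,n^{1-\alpha}$.
\end{proof}

\section{A general a priori bound}\label{tree:sec}

We now begin the proof of Theorem~\ref{loewner:thm}. We may assume that $n$
exceeds any threshold depending on $M$, since we can replace $G_t$ by
$G_t\oplus I$ and keep the leading block of $X_t$. We set
\[
  \eps=n^{-10}.
\]

\subsection{Intervals on which the norm changes little}

We first show that an $M$-decreasing family cannot drop by a large factor very
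often, provided that we ignore vectors that have already become negligible. The
proof uses the threshold configurations of James~\cite{jame72}, the binary
search familiar from online learning~\cite{litt88}, and the trace exponential
method of Ahlswede and Winter~\cite{ahwi02}.

\begin{lemma}\label{stab:lem}
Every interval $[e,f]$ of $\T$ can be partitioned into at most $\exp(c\log^5n)$
intervals such that, whenever $s$ and $t$ lie in the same one,
\begin{equation}\label{stab:eq}
  G_s\preceq M^6(G_t+\eps^2G_e).
\end{equation}
\end{lemma}

\begin{proof}
The family $H_t=G_t+\eps^2G_e$, $t\in[e,f]$, is $M$-decreasing and satisfies
$\eps^2G_e\preceq H_t\preceq2M^2G_e$. Going from left to right, form maximal
intervals within which $H_s\preceq M^6H_t$ for all $s,t$. Let $t_0<\cdots<t_N$
be their left endpoints. By maximality, for each $i\ge1$ there are
$s\in[t_{i-1},t_i)$ and a vector $v_i$ such that $v_i^*H_sv_i>M^6g_i$, where
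$g_i=v_i^*H_{t_i}v_i$. Hence
\begin{equation}\label{threshold:eq}
  v_i^*H_{t_j}v_i\ge M^4g_i\quad(j<i),\qquad
  v_i^*H_{t_j}v_i\le M^2g_i\quad(j\ge i).
\end{equation}
Suppose that $N\ge n^22^d$ for an integer $d\ge1$. We must show that
$d\le c\log^5n$.

Apply Lemma~\ref{gamma:lem}(i) and (v) to $H$ at the times $u_j=t_{j2^d}$,
$0\le j\le n^2$. This gives a decreasing sequence with
$H_{u_j}\preceq X_j\preceq(c\log^2n)H_{u_j}$. Since
$\det X_0/\det X_{n^2}\le\exp(cn\log n)$, there is a $j$ with
$\det X_j/\det X_{j+1}\le c$. As $X_{j+1}\preceq X_j$, this implies
$X_j\preceq cX_{j+1}$. Therefore
\[
  (c\log^2n)^{-1}X_{j+1}\preceq H_t\preceq cX_{j+1},\qquad u_j\le t\le u_{j+1}.
\]
After a congruence and a shift of indices, we can thus assume that
$I\preceq H_{t_i}\preceq\Lambda I$ for $0\le i\le2^d$, with
$\Lambda\le c\log^2n$. Normalize $\norm{v_i}_2=1$, so that $g_i\ge1$ and
$\omega_i=\frac12(M^4+M^2)g_i\le\Lambda$.

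Choose $i$ uniformly from $\{1,\ldots,2^d\}$ and locate it by binary search. At
step $l$ we ask whether $i>j_l$, and we set $\zeta_l=1$ if so and $\zeta_l=-1$
otherwise. The signs $\zeta_1,\ldots,\zeta_d$ are independent and uniform, and
$j_l$ is determined by the earlier signs. By~\eqref{threshold:eq},
$\zeta_l(v_i^*H_{t_{j_l}}v_i-\omega_i)\ge\frac12(M^4-M^2)$ for every $l$. With
$S_k=\sum_{l\le k}\zeta_lH_{t_{j_l}}$, summation gives
\[
  \tfrac12(M^4-M^2)\,d\le\norm{S_d}_2+\Lambda\abs[\Big]{\sum_l\zeta_l}.
\]
For real $\lambda$, the Golden--Thompson inequality yields
\[
  \mathbb E\Tr e^{\lambda S_k}
  \le\mathbb E\Tr\bigl(e^{\lambda S_{k-1}}\cosh(\lambda H_{t_{j_k}})\bigr)
  \le e^{\lambda^2\Lambda^2/2}\,\mathbb E\Tr e^{\lambda S_{k-1}} .
\]
Using both signs of $\lambda$ and optimizing, we get
$\mathbb E\norm{S_d}_2\le\Lambda\sqrt{2d\log2n}$. Since also
$\mathbb E\abs{\sum_l\zeta_l}\le\sqrt d$, we conclude that
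$d\le c\Lambda^2\log n\le c\log^5n$.
\end{proof}

\subsection{A tree of intervals}\label{construction:sec}

We construct successively finer partitions
$\Part_0=\{\T\},\Part_1,\ldots,\Part_n$ of $\T$ into intervals, with masks
$\chi_0,\ldots,\chi_n$. To each $J=[a,b]\in\Part_k$ we attach a matrix $P_J$ and
a subspace $W_J$ of dimension $k$ such that
\begin{equation}\label{persist:eq}
  \norm{x}_a\le2M^3\norm{x}_b,\qquad x\in W_J .
\end{equation}
At the root, $P_\T=0$ and $W_\T=\{0\}$.

We also attach to each interval some monotone real functions on it, called
\emph{test functions}. They are specified in Section~\ref{test:sec} and depend
only on the data of that interval and of its ancestors. For now we need only
that an interval and its ancestors carry at most $2n^3$ test functions in total.

Given $J=[a,b]\in\Part_k$ with $k<n$, we obtain its children in three steps.

\paragraph{Step 1} Let $\Pi$ be the $G_b$-orthogonal projection onto $W_J$, and
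let $W'\ne\{0\}$ be its kernel. By~\eqref{persist:eq},
$\norm{\Pi}_{s\to t}\le c$ for all $s,t\in J$, in either order. Set $e_0=a$, and
let $e_{i+1}$ be the first $t>e_i$ in $J$, if there is one, such that
$\norm{x}_t\le\norm{x}_{e_i}$ for all $x\in W'$. Cut $J$ into \emph{pieces} with
left endpoints $e_i$.

For each piece $[e,f]$ there is a nonzero $w\in W'$ with
$\norm{w}_e\le\norm{w}_f$. This is trivial if $e=f$, and otherwise it holds
because $f$ did not start a new piece. On $W=W_J+\operatorname{span}\{w\}$ we
have
\begin{equation}\label{piece:eq}
  \norm{x}_e\le\norm{\Pi x}_e+\norm{(I-\Pi)x}_f\le c\norm{x}_f .
\end{equation}

\paragraph{Step 2} Partition each piece using Lemma~\ref{stab:lem}, once for the
given family and once for its dual, and take the common refinement.

\paragraph{Step 3} For each test function attached to $J$ or to one of its
ancestors, make one more cut where the function crosses the midpoint of its
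range on $J$. Its oscillation on either side of the cut is at most half of its
oscillation on $J$.

\medskip
The resulting intervals are the children of $J$. Let $J'=[a',b']$ be a child
inside the piece $[e,f]$. By~\eqref{stab:eq} and~\eqref{piece:eq},
$\norm{x}_{a'}\le(M^3+c\eps)\norm{x}_{b'}$ for $x\in W$. For large $n$ we can
therefore take $W_{J'}=W$.

To define $P_{J'}$, let $H=G_{b'}+\eps^2G_e$ and $Q_1=\eps^2H^{-1}G_e$, so that
$I-Q_1=H^{-1}G_{b'}$. We have $G_{a'}\preceq M^6H$, and $SH^{-1}S\preceq S$
whenever $0\preceq S\preceq H$. Hence
\[
  \norm{Q_1}_{e\to a'}\le M^3\eps,\qquad\norm{I-Q_1}_{b'\to a'}\le M^3 .
\]
The same construction for the dual family gives, after taking the adjoint, a
matrix $Q_2$ with
\[
  \norm{Q_2}_{b'\to f}\le M^3\eps,\qquad\norm{I-Q_2}_{b'\to a'}\le M^3 .
\]
In particular, $\norm{Q_i}_{t\to t}\le c$ for $t\in J'$. The matrix
$P_{J'}=I-Q_2Q_1=(I-Q_2)+Q_2(I-Q_1)$ therefore satisfies
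\begin{equation}\label{P:eq}
  \norm{P_{J'}}_{b'\to a'}\le c,\qquad
  \norm{I-P_{J'}}_{a\to a'}\le c\eps,\qquad
  \norm{I-P_{J'}}_{b'\to b}\le c\eps .
\end{equation}
For $J'\in\Part_n$ we take $P_{J'}=I$ instead. This also satisfies~\eqref{P:eq},
because $W_{J'}=\C^n$. Note that no constant depends on the level $k$.

For $t\in\T$, let $J_k(t)=[a_k(t),b_k(t)]$ be the interval of $\Part_k$ that
contains $t$, and let $P_k(t)$ be its matrix. We omit $t$ when it is fixed, so
that $a_0\le\cdots\le a_n\le t\le b_n\le\cdots\le b_0$. Indices $k<0$ are read
as $0$, and indices $k>n$ as $n$. The differences
\[
  D_k=P_k-P_{k-1},\qquad 1\le k\le n,
\]
sum to $I$. Informally, $D_k$ selects the vectors whose lifetime is comparable
to an interval of level $k$. From~\eqref{stab:eq} and~\eqref{P:eq} we obtain
\begin{align}
  &\norm{x}_s\le M^3\norm{x}_u+c\eps\norm{x}_{a_{k-1}},
    &&s,u\in J_k,\quad1\le k\le n,\label{S:eq}\\
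  &\norm{D_k}_{b_k\to a_k}\le c,&&1\le k\le n,\label{D1:eq}\\
  &\norm{D_k}_{b_k\to b_{k-2}}\le c\eps,\quad
   \norm{D_k}_{a_{k-2}\to a_k}\le c\eps,&&2\le k\le n.\label{D2:eq}
\end{align}
The same estimates hold for the dual family and the matrices $D_k^*$, with the
roles of $a_k$ and $b_k$ exchanged.

Step 1 can produce arbitrarily many pieces. Nevertheless, each level of the tree
is cheap.

\begin{lemma}\label{level:lem}
For all $k$ we have $\gamma(\chi_k-\chi_{k+1})\le c\log^5n$ and
$\gamma(\chi_kP_k(t))\le c$. In particular,
\begin{equation}\label{apriori:eq}
  \gamma(I)\le c\,n\log^5n\le c\,n^2 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{gamma:lem}(iii), we can work in one interval $J=[a,b]\in\Part_k$.
The constant kernel $P_J$ factors through $V_a$ with cost $c$, which proves the
second bound. For the first, we may assume that $0\le k<n$. On the set
$E=\{e_i\}$ of Step 1, write $I=\Pi+(I-\Pi)$. The first term factors through
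$V_a$ with cost $c$. The second has cost $c$ by Lemma~\ref{gamma:lem}(i),
because the norms on $W'$ decrease along $E$. Thus $\gamma(I|_E)\le c$. By
Lemma~\ref{gamma:lem}(iv), the pairs $(t,s)$ in different pieces contribute at
most $c$. Each piece contains at most $\exp(c\log^5n)$ children, so by
Lemma~\ref{gamma:lem}(iii)--(v) the pairs in different children of the same
piece contribute at most $c\log^5n$. Finally,
$I=\sum_{k<n}(\chi_k-\chi_{k+1})+\chi_nP_n$.
\end{proof}

\subsection{Reduction to a single time}

The bound~\eqref{apriori:eq} adds up the costs of the $n$ levels. We now use it
to control the errors in a more economical factorization. Let $\rho_+$ be the
maximum over $t$ of the norm of $[D_1(t)\ \cdots\ D_n(t)]\colon V_t^n\to V_t$.
Let $\rho_-$ be the corresponding maximum for the block column
$(D_k(t))_k\colon V_t\to V_t^n$.

\begin{proposition}\label{reduction:prop}
We have $\gamma(I)\le c\,\rho_+\rho_-\log^5n+c$.
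\end{proposition}

\begin{proof}
Call a kernel $K$ \emph{negligible} if $\gamma(K)\le cn^2\eps$. Fix a
factorization $I=U(t)R(s)$ with cost at most $cn^2$. For $1\le k<l\le n$ and
$s\le t$ we have $a_k(s)\le a_{l-1}(t)$ and $b_{l-1}(s)\le b_k(t)$, whence
\begin{align*}
  (I-P_l(t))P_k(s)&=\bigl[(I-P_l(t))U(a_{l-1}(t))\bigr]
                    \bigl[R(a_k(s))P_k(s)\bigr],\\
  P_k(t)(I-P_l(s))&=\bigl[P_k(t)U(b_k(t))\bigr]
                    \bigl[R(b_{l-1}(s))(I-P_l(s))\bigr].
\end{align*}
By~\eqref{P:eq}, both kernels are negligible. This remains true for $k\le0$ or
$l>n$, when they vanish. It follows that $D_k(t)(I-P_{k+1}(s))$ is negligible,
and so is $D_k(t)D_l(s)$ for $\abs{k-l}\ge2$.

Next, let
\[
  K_k=\chi_{k-2}-\chi_{k+1}+\chi_{k+1}P_{k+1}(t).
\]
By Lemma~\ref{level:lem}, $\gamma(K_k)\le c\log^5n$. Since
$P_{k+1}(t)=P_{k+1}(s)$ wherever $\chi_{k+1}=1$,
\[
  D_k(t)(I-K_k)=(1-\chi_{k-2})D_k(t)+\chi_{k+1}D_k(t)(I-P_{k+1}(s)).
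\]
The second term is negligible. The first vanishes for $k\le2$. For $k>2$ it is
supported where $s<a_{k-2}(t)$, so it equals
$(1-\chi_{k-2})D_k(t)U(a_{k-2}(t))R(s)$, which is negligible by~\eqref{D2:eq}.
We conclude that $I=\sum_{k,l}D_k(t)D_l(s)$ differs from
\[
  \sum_{\abs{k-l}\le1}D_k(t)K_k(t,s)D_l(s)
\]
by a sum of $n^2$ negligible kernels. Apply Lemma~\ref{gamma:lem}(ii) for each
of the three values of $k-l$.
\end{proof}

\section{Bounds with the optimal exponent}\label{sharp:sec}

It remains to show that $\rho_\pm^2\le c\,n^\alpha(\log n)^c$. We first prove
bounds with an exponent that is too large, but smaller than $2\alpha$. These
bounds confine any excess growth to subspaces of small dimension, and on those
subspaces the test functions let us recover the exact constant $M$.

Fix a branch $J_0\supseteq\cdots\supseteq J_n$ of the tree. A \emph{block} is a
nonempty set $B$ of consecutive integers in $\{1,\ldots,n-1\}$. We put
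$\tau_B=a_{\max B+1}$ and define
\[
  Z_B\colon\bigoplus_{k\in B}V_{b_k}\to V_{\tau_B},\qquad
  Z_B\xi=\sum_{k\in B}D_k\xi_k .
\]
Norms and singular values of $Z_B$ refer to these spaces, and $\norm\xi$ is the
norm in the Hilbert direct sum. The operator $Z_B$ is determined by
$J_{\max B+1}$ and its ancestors.

\subsection{Bounds on the singular values}

With $\phi=\pi\alpha/2$ we have $M^{-4}=\cos^4\phi>2\cos^2\phi-1=\cos2\phi$, so
$\alpha(M^4)<2\alpha$. We can therefore fix $\delta_0\in(0,1]$ such that
\[
  \beta=\frac{\alpha(M^4+\delta_0)}{\alpha}\in(1,2).
\]
We also set $p=2/\alpha$. For $k\le n-1$, let $Y_k$ be the span of the right
singular vectors of $D_k\colon V_{b_k}\to V_{a_{k+1}}$ whose singular values
exceed $\eps^{1/2}$. We measure the size of a block by
\[
  \nu(B)=\sum_{k\in B}(1+\dim Y_k).
\]

\begin{lemma}\label{crude:lem}
Every block satisfies $\nu(B)\le4n$ and
\begin{equation}\label{crude:eq}
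  \norm{Z_B}^p\le c\abs{B}^\beta,\qquad
  \sigma_m(Z_B)^p\le c\Bigl(1+\frac{\nu(B)}m\Bigr)^\beta,\quad m\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\xi$ is supported in one residue class modulo $3$, and let
$l\in B$ belong to that class. Put $x=\sum_{k\le l}D_k\xi_k$ and
$y=\sum_{k\ge l+3}D_k\xi_k$. By~\eqref{D1:eq} and~\eqref{D2:eq},
$\norm{x}_{a_l}\le cn\norm\xi$ and $\norm{y}_{b_{l+1}}\le cn\eps\norm\xi$. Since
$\tau_B\in J_{l+1}$, we obtain from~\eqref{S:eq} that
\begin{equation}\label{angle1:eq}
  \norm{x}_{\tau_B}\le M^3\norm{x+y}_{b_{l+1}}+cn\eps\norm\xi
  \le M^4\norm{x+y}_{\tau_B}+cn\eps\norm\xi .
\end{equation}
For large $n$, the restriction of $Z_B$ to each residue class thus satisfies the
hypothesis of Lemma~\ref{hs:lem} with $\mu=M^4$, $\delta=\delta_0$, $\rho=1$,
and $z_j\le c$. The first bound in~\eqref{crude:eq} follows
from~\eqref{hs-norm:eq}.

For the second, project each $\xi_k$ orthogonally onto $Y_k$. This changes $Z_B$
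by at most $c(n\eps)^{1/2}\le c$ in norm, and it leaves at most $\nu(B)$
columns. Apply~\eqref{hs-sv:eq} to each residue class with $m'=\lceil m/3\rceil$
in place of $m$. Then use the fact that $\sigma_{3m'-2}$ of a sum of three
matrices is at most the sum of their $m'$th singular values.

Finally, take $B=\{1,\ldots,n-1\}$, so that $\tau_B=a_n$. For $\xi_k\in Y_k$,
estimates~\eqref{S:eq} and~\eqref{D1:eq} give
\[
  \eps^{1/2}\norm{\xi_k}_{b_k}\le\norm{D_k\xi_k}_{a_{k+1}}
  \le M^3\norm{D_k\xi_k}_{a_n}+c\eps\norm{\xi_k}_{b_k}.
\]
Suppose that $\xi\in\bigoplus Y_k$ is supported in one residue class and that
$Z_B\xi=0$. By~\eqref{angle1:eq}, $\norm{D_k\xi_k}_{a_n}\le cn\eps\norm\xi$ for
all $k$. Hence $\norm{\xi_k}_{b_k}\le cn^{-4}\norm\xi$ for all $k$, which forces
$\xi=0$ when $n$ is large. The dimensions of the $Y_k$ in each class therefore
sum to at most $n$.
\end{proof}

\subsection{The test functions}\label{test:sec}

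Let
\[
  \theta=\frac{\beta(2-\beta)}{p/2+3\beta}\in\bigl(0,\tfrac13\bigr).
\]
For a block $B$ with $\ell=\abs{B}$ elements, set
\[
  q=\lceil\ell^{1-\theta}\rceil,\qquad m=\lceil\ell^{1-3\theta}\rceil .
\]
Split $B$ into consecutive blocks $B_1<\cdots<B_L$ of length $q$, the last of
which may be shorter. Then $L\le\min\{\ell,2\ell^\theta\}$. Write
\[
  Z_{B_j}=Z_j'+Z_j'',
\]
where $Z_j'$ consists of the leading $m-1$ terms of a singular value
decomposition of $Z_{B_j}$. This decomposition is chosen once and for all when
the interval $J_{\max B_j+1}$ is created.

Let $\mathcal S_j=\range Z_1'+\cdots+\range Z_j'$. Its real dimension is at most
$2Lm\le8\ell^{1-2\theta}$. The unit ball of $\mathcal S_j$ in the norm of
$V_{\tau_{B_j}}$ therefore contains an $\ell^{-3}$-net $\mathcal N_j$ with
\[
  \abs{\mathcal N_j}\le(3\ell^3)^{8\ell^{1-2\theta}} .
\]
Consider the norms
\[
  \abs{x}_t=\max_{u\in\T,\ u\ge t}\norm{x}_u .
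\]
They need not come from inner products, but they are nonincreasing in $t$, and
$\norm{x}_t\le\abs{x}_t\le M\norm{x}_t$. For each pair $(B,j)$, we attach to
$J_{\max B_j+1}$ the test function
\[
  \Psi_{B,j}(t)=\sum_{x\in\mathcal N_j}\abs{x}_t .
\]
On that interval, it is nonincreasing and takes values in
$[0,M\abs{\mathcal N_j}]$. We also attach the analogous function for the dual
family and the matrices $D_k^*$. There are at most $n^3$ pairs $(B,j)$, and each
function uses only data available when its interval is created. This completes
the definition of the tree in Section~\ref{construction:sec}.

\begin{lemma}\label{recursion:lem}
There is an $\ell_0$, depending only on $M$, such that every block with
$\abs{B}\ge\ell_0$ satisfies
\[
  \norm{Z_B}^p\le c\Bigl(\nu(B)+\sum_{j=1}^L\norm{Z_{B_j}}^p\Bigr).
\]
\end{lemma}

\begin{proof}
If $\nu(B)\ge\ell^\beta$, then the first bound in~\eqref{crude:eq} suffices. We
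therefore assume that $\nu(B)<\ell^\beta$. Write $Z_B=Z'+Z''$, where
$Z'=[Z_1'\ \cdots\ Z_L']$ and $Z''=[Z_1''\ \cdots\ Z_L'']$ are regarded as maps
into $V_{\tau_B}$.

Since $m\le\ell\le\nu(B)$, the second bound in~\eqref{crude:eq} and the choice
of $\theta$ give
\begin{equation}\label{tail:eq}
  \norm{Z''}^p\le cL^{p/2}\Bigl(\frac{\nu(B)}m\Bigr)^\beta
  \le c\,\nu(B)\,\ell^{\,\theta p/2+\beta(\beta-1)-\beta(1-3\theta)}
  =c\,\nu(B).
\end{equation}

To bound $Z'$, we treat the even and the odd indices separately. Suppose that
$\xi=(\xi_1,\ldots,\xi_L)$ is supported in one parity class, and let $j\le L-2$
belong to that class. Put
\[
  x=\sum_{i\le j}Z_i'\xi_i\in\mathcal S_j,\qquad
  y=\sum_{i\ge j+2}Z_i'\xi_i,\qquad
  k=\max B_j+q-1 .
\]
By Step 3, the oscillation of $\Psi_{B,j}$ is halved $q-2$ times between levels
$\max B_j+1$ and $k$. Its oscillation on $J_k$ is thus at most
$2^{2-q}M\abs{\mathcal N_j}$, which is less than $\ell^{-3}$ if $\ell_0$ is
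large enough. All summands of $\Psi_{B,j}$ are nonincreasing, so each has
oscillation at most $\ell^{-3}$. Approximation by points of the net gives
\[
  \abs{x}_{a_k}\le\abs{x}_{b_k}+(1+2M)\ell^{-3}\norm{x}_{\tau_{B_j}} .
\]
With $z=\max_i\norm{Z_{B_i}}$, we have
$\norm{x}_{\tau_{B_j}}\le M\sqrt L\,z\norm\xi$. Each $Z_i'$ is $Z_{B_i}$
preceded by an orthogonal projection, and all levels in $B_{j+2},\ldots,B_L$ are
at least $k+2$. Hence $\abs{y}_{b_k}\le cn\eps\norm\xi\le c\ell^{-3}\norm\xi$
by~\eqref{D2:eq}. As $\tau_B\in J_k$, we conclude, for large enough $\ell_0$,
that
\begin{align*}
  \norm{x}_{\tau_B}\le\abs{x}_{a_k}
  &\le\abs{x+y}_{b_k}+c\ell^{-5/2}(1+z)\norm\xi\\
  &\le M\norm{x+y}_{\tau_B}+\ell^{-2}(1+z)\norm\xi .
\end{align*}
The resulting inequality is trivial for $j>L-2$, when $y=0$.

Thus Lemma~\ref{hs:lem} applies to each parity class with $\mu=M$,
$\delta=1/\ell$, and $\rho=(1+z)/\ell$. Here
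$0\le\alpha'-\alpha\le c/\ell$, so $L^{\alpha'-\alpha}\le c$. By H\"older's
inequality, we may therefore replace $\alpha'$ by $\alpha$
in~\eqref{hs-norm:eq} at the cost of a constant. This gives
\[
  \norm{Z'}^p\le c\Bigl(\sum_j\norm{Z_{B_j}}^p+L\rho^p\Bigr)
  \le c\Bigl(1+\sum_j\norm{Z_{B_j}}^p\Bigr),
\]
which together with~\eqref{tail:eq} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{loewner:thm}]
Let $g(\ell)$ be the maximum of $\norm{Z_B}^p/\nu(B)$ over all blocks with
$\abs B\le\ell$. Increase $\ell_0$ so that
$\lceil\ell^{1-\theta}\rceil\le\ell^{1-\theta/2}$ for $\ell\ge\ell_0$.
By~\eqref{crude:eq}, $g(\ell_0)\le c$. Since $\nu$ is additive,
Lemma~\ref{recursion:lem} gives
\[
  g(\ell)\le c\bigl(1+g(\ell^{1-\theta/2})\bigr),\qquad\ell\ge\ell_0 .
\]
Starting from $\ell=n$, the recursion ends after at most $c\log\log n$ steps, so
$g(n)\le c(\log n)^c$. For $B=\{1,\ldots,n-1\}$ we have $\nu(B)\le4n$, and
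therefore $\norm{Z_B}^2\le c\,n^\alpha(\log n)^c$.

For $t\in J_n$, the row $[D_1\ \cdots\ D_n]\colon V_t^n\to V_t$ has norm at most
$M^2\norm{Z_B}+c$. The branch was arbitrary, so
$\rho_+^2\le c\,n^\alpha(\log n)^c$. This section has used
only~\eqref{S:eq}--\eqref{D2:eq} and the test functions, all of which are also
available for the dual family. Hence $\rho_-$ satisfies the same bound.
Proposition~\ref{reduction:prop} now gives $\gamma(I)\le c\,n^\alpha(\log n)^c$,
and Lemma~\ref{gamma:lem}(i) proves the theorem for finite $\T$.

For infinite $\T$, each $X_t$ ranges over a compact set, and the constraints
$X_t\preceq X_s$ are closed. Any finite number of them can be satisfied, so the
result follows from Tychonoff's theorem.
\end{proof}

\section{Lyapunov equations and contraction metrics}\label{conseq:sec}

If the matrices $G_t$ in Theorem~\ref{loewner:thm} are real, then the $X_t$ can
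be replaced by their real parts.

\begin{proof}[Proof of Theorem~\ref{main:thm}]
Let $\kappa$ be the bound in Theorem~\ref{loewner:thm}.

(i) Write $\Phi_t=\Phi(t,0)$. By~\eqref{hump:eq}, $G_t=\Phi_t^T\Phi_t$ is
$M$-decreasing. Choose $0=t_0<t_1<\cdots$, tending to infinity, such that
$G_s\preceq2G_t$ whenever $s,t\in[t_i,t_{i+1}]$. Theorem~\ref{loewner:thm} gives
a decreasing sequence with $G_{t_i}\preceq Y_i\preceq\kappa G_{t_i}$. Join
consecutive terms by convex combinations, using smooth monotone weights whose
derivatives vanish at the endpoints. The resulting function is continuously
differentiable, with $\dot Y\preceq0$ and
$\frac12G_t\preceq Y(t)\preceq2\kappa G_t$. Then
$X(t)=2\Phi_t^{-T}Y(t)\Phi_t^{-1}$ satisfies $I\preceq X(t)\preceq4\kappa I$,
and it solves~\eqref{lyap:eq} with
$C(t)=-2\Phi_t^{-T}\dot Y(t)\Phi_t^{-1}\succeq0$.

(ii) By compactness, it suffices to treat finitely many $A_k$. We may also
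assume that they are nonsingular. Indeed, we can perturb them slightly, multiply
them by a common factor close to $1$ to restore the bound $M$, and pass to the
limit. Let $\Phi_0=I$ and $\Phi_k=A_{k-1}\cdots A_0$. Apply
Theorem~\ref{loewner:thm} to $G_k=\Phi_k^T\Phi_k$ to obtain a decreasing
sequence $(Y_k)$, and set $X_k=\Phi_k^{-T}Y_k\Phi_k^{-1}$.

If $(A_k)$ has period $\omega$, then the averages
$N^{-1}\sum_{j<N}X_{k+j\omega}$ satisfy the same inequalities. Any pointwise
limit along a subsequence $N\to\infty$ has period $\omega$.

(iii) Let $A$ be the matrix in Proposition~\ref{lower:prop}. Suppose that
$I\preceq X(t)\preceq\kappa'I$ and that $X$ solves~\eqref{lyap:eq} with
$C(t)\succeq0$. Any limit point $\overline X$ of $N^{-1}\int_0^NX(t)\,dt$
satisfies the same bounds and $A^T\overline X+\overline XA\preceq0$. Hence
$\kappa'\ge n^{2\alpha}/c$.

Similarly, suppose that (ii) holds with $\kappa'$ in place of $\kappa_n$. Taking
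$A_k=e^{hA}$ and averaging, we obtain for each $h>0$ a matrix $X_h$ with
$I\preceq X_h\preceq\kappa'I$ and $e^{hA^T}X_he^{hA}\preceq X_h$. A limit point
as $h\to0$ satisfies $A^TX+XA\preceq0$, so again $\kappa'\ge n^{2\alpha}/c$.
Enlarging $c$ gives (iii).
\end{proof}

Since (i) was deduced from Theorem~\ref{loewner:thm} with the loss of a factor
$4$, part (iii) shows that the exponent in that theorem is optimal as well.

Decay rates are preserved exactly. If
$\norm{\Phi(t,s)}_2\le Me^{-\omega(t-s)}$, then Theorem~\ref{main:thm}(i)
applied to $A(t)+\omega I$ gives
\[
  \dot X+A^TX+XA\preceq-2\omega X,\qquad I\preceq X(t)\preceq\kappa_nI .
\]

The linearization of a nonlinear system along an orbit is a time-varying linear
system. Theorem~\ref{main:thm} therefore also bounds the conditioning of the
Riemannian metrics used in contraction analysis~\cite{losl98}, uniformly as the
certified rate approaches the given one.

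\begin{corollary}
Let $M>1$, $n\ge2$, and $r>0$. Let $f$ be a $C^1$ diffeomorphism of $\R^n$ whose
iterates satisfy
\[
  \norm{f^k(x)-f^k(y)}_2\le Mr^k\norm{x-y}_2,\qquad k\ge0,\quad x,y\in\R^n .
\]
For every $r'>r$ there is a continuous symmetric matrix function $X$ such that
\[
  Df(x)^TX(f(x))\,Df(x)\preceq(r')^2X(x),\qquad
  I\preceq X(x)\preceq\kappa_nI,\qquad x\in\R^n .
\]
\end{corollary}

\begin{proof}
Let $A(x)=Df(x)/r$, and fix $\eta>0$ and $N\ge1$. By the chain rule, products of
consecutive values of $A$ along an orbit have norm at most $M$. For each $x$,
Theorem~\ref{main:thm}(ii) thus gives matrices $X_0,\ldots,X_N$ between $I$ and
$\kappa_nI$ for which
\[
  A(f^k(x))^TX_{k+1}A(f^k(x))\preceq(1+\eta)X_k,\qquad0\le k<N,
\]
holds with strict inequality. The same matrices work in a neighborhood of $x$.
The constraints are convex, so a partition of unity gives continuous functions
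$X_k(x)$ that satisfy them for all $x$. Set
\[
  X(y)=\frac1N\sum_{k=0}^{N-1}X_k(f^{-k}(y)).
\]
In $A(y)^TX(f(y))A(y)$, the term of index $k\ge1$ is bounded by $1+\eta$ times
the term of index $k-1$ in $X(y)$. The term of index $0$ is bounded by
$(M^2\kappa_n/N)I$. Hence
\[
  A(y)^TX(f(y))A(y)\preceq\Bigl(1+\eta+\frac{M^2\kappa_n}N\Bigr)X(y),
\]
and it remains to take $\eta$ small and $N$ large.
\end{proof}

\end{document}
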